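\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\tr}{tr}

\title{RL-STaR with Non-Uniform Errors: Sharp Conditions and Rates\\ for the Self-Taught Reasoner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The self-taught reasoner (STaR) retrains a language model on those of its own chains of thought that end in the right answer. Chang et al.\ proved that this recovers the ground-truth reasoning in a Markov model with $N$ steps and $M$ states per step, assuming that all wrong transitions at a step are equally likely. We analyze the same iteration without that assumption. (1) For two broad classes of positive semidefinite models, their recursion is the equality case of an inequality for the smallest eigenvalue. (2) In these classes we determine the limiting return exactly, which gives a necessary and sufficient condition for convergence. (3) From an initial advantage $\delta$, the number of iterations has order $\delta^{-(N-2)}$ in the worst case for $N\ge3$; the earlier bound has order $\delta^{-N}$. (4) For arbitrary transitions we find the exact threshold that guarantees improvement of every reasoning step. In terms of per-step accuracy alone it is $1-1/N$, and convergence can fail at $1-3/N$. We also disprove the proposed reduction of non-uniform errors to the worst uniform case.
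\end{abstract}

\section{Introduction}
Large language models (LLMs) solve harder problems when they write out a chain of thought (CoT) \citep{wei}. Annotated chains are costly, so STaR \citep{star} lets the model produce its own and keeps those with a correct final answer. This filter cannot tell a correct chain from one whose mistakes cancel. It is therefore not obvious that repeated training leads to correct intermediate steps.

\citet{chang} formalized the procedure as RL-STaR. They take the pre-trained transition at step $n$ to be a mixture of the ground truth, with weight $\delta_n$, and a uniform guess. Their main theorem (Theorem~4.9) gives a recursion for the weights, and the model converges to the ground truth exactly when at most one weight is zero. Thus each step is described by one number: no state is harder than another, and no mistake is more tempting than another. They list this uniformity as a limitation, and in their Sec.~6.2 they propose to handle non-uniform errors by comparison with a less accurate uniform model. This paper studies the non-uniform case directly.

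\subsection{Our Contributions}
We keep the algorithm and the remaining assumptions of \citet{chang}, and answer four questions.
\begin{enumerate}
\item \textbf{Conditions on the Pre-trained Model: \emph{What replaces $\delta_n$ when errors are not uniform?}}
For two classes of positive semidefinite models, it is the smallest eigenvalue of the transition matrix. Theorem~\ref{thm:main} extends the convergence theorem of \citet{chang} to these classes, and still allows an arbitrarily small advantage.

\item \textbf{The Limiting Policy: \emph{Exactly when is the ground truth reached?}}
In the same classes, the return tends to $d/M$ for an explicit integer $d$ (Theorem~\ref{thm:limit}). If all steps share one transition matrix, $d$ is its number of distinct rows.

\item \textbf{Convergence Speed: \emph{How many iterations are needed?}}
We lower the exponent of $1/\delta$ from $N$ to $N-2$ and prove a matching lower bound (Theorem~\ref{thm:speed}). This improves the earlier bound already for uniform errors.

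\item \textbf{Arbitrary Transitions: \emph{How accurate must a model be if its errors have no structure?}}
Theorem~\ref{thm:arbitrary} gives the exact threshold for stepwise improvement, and shows that it is nearly sharp for convergence. Beating a random guess on every transition is not sufficient (Theorem~\ref{thm:counter}), so the comparison proposed by \citet{chang} is false in general.
\end{enumerate}

\section{Related Works}
\subsection{Theories of the Self-Taught Reasoner}
The closest work is \citet{chang}, from which we take the model and the questions. Training on successful samples is a form of expectation-maximization \citep{dayan,phan,singh}, and the inequality of \citet{baum} implies that the exact update never decreases the return. This monotonicity does not identify the limit or control the intermediate steps.

\subsection{Theories of Learning from Outcome Rewards}
\citet{barzilai} study gradient updates for a policy that selects one task at each step. They prove convergence assuming that the correct task has an advantage under every policy at least as accurate as the initial one, and they show that a poor base model can lead to a suboptimal limit. Our proof of Theorem~\ref{thm:arbitrary}(a) shares the idea of an advantage that persists during training. Here errors depend on the state, and we compute the worst possible advantage from the pre-trained accuracy. \citet{chen} obtain tight learning times for softmax gradient flow when the reward depends only on which choices are correct. In our setting it also matters which wrong state is chosen. For $N=2$, our return is the payoff of a Lewis signaling game, which \citet{hu} analyze under a different, urn-based learning rule.

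\subsection{Theories of Positive Matrices}
We use the Schur product theorem, which says that an entrywise product of positive semidefinite matrices is positive semidefinite \citep{horn}, and the closure properties of totally positive matrices \citep{karlin}. The idea of following a nonlinear iteration inside the class of reversible matrices with nonnegative spectrum appears in the analysis of Markov clustering by \citet{dongen}. That process alternates matrix powers with entrywise powers, and is a different iteration from RL-STaR.

\section{Theoretical Framework}
\subsection{Problem Formulation}
A CoT is a sequence $S_0,\dots,S_N$ with $N\ge2$, where $S_0$ is the question and $S_N$ is the answer. Each $S_n$ has $M\ge2$ possible values, and there are $M$ disjoint ground-truth trajectories. We label each state by the index in $[M]=\{1,\dots,M\}$ of the ground-truth trajectory through it.

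A \emph{model} is a tuple $\bP=(P_1,\dots,P_N)$ of row-stochastic $M\times M$ matrices with positive diagonals, where $P_n(i,j)=\Pr(S_n=j\mid S_{n-1}=i)$. The ground truth is $(I,\dots,I)$. The question is uniform on $[M]$, and a trajectory is accepted if $S_N=S_0$. The return is therefore
\[
J(\bP)=\tfrac1M\tr(P_1\cdots P_N).
\]

\subsection{Settings of Our Theoretical Analysis}
As in \citet{chang}, one iteration replaces $P_n$ by the exact conditional law of $S_n$ given $S_{n-1}$ and acceptance. Put
\[
Q_n=P_{n+1}\cdots P_N\,P_1\cdots P_{n-1}.
\]
Summing over the question gives $\Pr(S_{n-1}=i,\,S_n=j,\,S_N=S_0)=P_n(i,j)Q_n(j,i)/M$. The RL-STaR update is thus
\begin{equation}\label{eq:update}
P_n^+(i,j)=\frac{P_n(i,j)\,Q_n(j,i)}{(P_nQ_n)(i,i)},\qquad n\in[N].
\end{equation}
The denominators are positive, and the diagonals remain positive. We write $\bP_t=(P_{t,1},\dots,P_{t,N})$ for the model after $t$ iterations, so that $\bP_0$ is the pre-trained model.

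\section{Theoretical Results}
\subsection{Notations}
\begin{itemize}[itemsep=1pt]
\item $\one$ is the all-ones vector, and $U=\one\one^\top/M$ is the uniform guess.
\item $X\circ Y$ is the entrywise product, $\diag(X)$ is the diagonal part of $X$, and $\preceq$ is the positive semidefinite order.
\item For subspaces $V,V'\subseteq\mathbb R^M$, $V\cdot V'$ is the span of $\{v\circ v':v\in V,\ v'\in V'\}$.
\item A stochastic matrix $P$ is \emph{reversible} if $\pi_iP(i,j)=\pi_jP(j,i)$ for some strictly positive vector $\pi$. Its eigenvalues are then real.
\item For reversible transitions, $\delta_{t,n}$ is the smallest eigenvalue of $P_{t,n}$, and $\Delta_t=\prod_n\delta_{t,n}$.
\end{itemize}
A model is \emph{uniform} if $P_n=\delta_nI+(1-\delta_n)U$ with $0\le\delta_n<1$ for all $n$. The smallest eigenvalue of this matrix is $\delta_n$, so our notation agrees with that of \citet{chang}.

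\subsection{Two Families of Non-Uniform Models}
\begin{definition}[Admissible model]\label{def:adm}
A model is \emph{admissible} if it has one of the following forms.
\begin{enumerate}[label=(\Roman*)]
\item $P_1=\dots=P_N$, and this matrix is reversible with no negative eigenvalue.
\item $P_1,\dots,P_N$ are positive semidefinite and lie in a common Bose--Mesner algebra. This is a linear space of symmetric matrices that contains $I$ and $U$ and is closed under both matrix and entrywise products.
\end{enumerate}
\end{definition}

Type (I) needs no symmetry among the states. It includes every reversible matrix with diagonal at least $1/2$. It also includes
\begin{equation}\label{eq:biased}
P(i,j)=c_i\,\mathbb I\{i=j\}+(1-c_i)\nu_j,
\end{equation}
where each state has its own competence $c_i\in(0,1)$ and guesses follow any positive distribution $\nu$. Indeed, take $\pi_i=\nu_i/(1-c_i)$. The symmetrized matrix is then a diagonal matrix with entries $c_i$ plus a positive semidefinite matrix of rank one, so all eigenvalues are positive.

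Type (II) lets the steps differ. The algebra spanned by $I$ and $U$ contains all uniform models. More generally, identify the states with a finite abelian group $G$, and let $P_n(i,j)=p_n(j-i)$, where
\begin{equation}\label{eq:group}
\hat p_n(\chi):=\sum_{x\in G}p_n(x)\chi(x)\ge0\quad\text{for every character }\chi\in\hat G.
\end{equation}
These models have type (II), with the algebra of symmetric translation-invariant matrices. One example is a bit string whose bits are corrupted independently, at rates at most $1/2$ that depend on the position and the step.

\subsection{A Toy Example}
Let $N=2$ and $M=3$. One iteration of \eqref{eq:update} gives
\[
P_{0,1}=P_{0,2}=\begin{pmatrix}2/3&1/3&0\\1/3&1/3&1/3\\0&1/3&2/3\end{pmatrix}
\quad\longmapsto\quad
P_{1,1}=P_{1,2}=\begin{pmatrix}4/5&1/5&0\\1/3&1/3&1/3\\0&1/5&4/5\end{pmatrix}.
\]
Here $\delta_{0,1}=\delta_{0,2}=0$, which would freeze a uniform model. State $2$ guesses at random both before and after the update. However, the spectrum has moved from $\{1,2/3,0\}$ to $\{1,4/5,2/15\}$, and the next iteration raises the accuracy of state $2$ to $5/11$. The general theory has the same two ingredients: training can increase the rank, and a positive smallest eigenvalue is driven to $1$.

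\subsection{Main Theorem}
For $\kappa\ge2$ and $\delta,\eta\in[0,1]$, define
\[
F_\kappa(\delta,\eta)=\frac{\delta+\eta+(\kappa-2)\delta\eta}{1+(\kappa-1)\delta\eta}
=1-\frac{(1-\delta)(1-\eta)}{1+(\kappa-1)\delta\eta}.
\]
This is nondecreasing in $\kappa$. Theorem~4.9 of \citet{chang} states that a uniform model stays uniform, with $\delta_{t+1,n}=F_M(\delta_{t,n},\prod_{l\ne n}\delta_{t,l})$.

\begin{theorem}[\textbf{Spectral Condition on the Pre-trained Model}]\label{thm:main}
Let $\bP_0$ be admissible. Then every $\bP_t$ is admissible, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Fix $t,n$, and put $\delta=\delta_{t,n}$ and $\eta=\prod_{l\ne n}\delta_{t,l}$. Then $P_{t,n}(i,i)\ge\delta$ for all $i$, and
\begin{equation}\label{eq:main}
\delta_{t+1,n}\ \ge\ F_2(\delta,\eta)=\frac{\delta+\eta}{1+\delta\eta}.
\end{equation}
If $\delta,\eta<1$, then $F_2$ can be replaced by $F_\kappa$, where
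\[
\kappa=\max\{2,1/\theta\},\qquad
\theta=\max_i\frac{\big[(P_{t,n}-\delta I)(Q_{t,n}-\eta I)\big](i,i)}{(1-\delta)(1-\eta)}.
\]
\item Suppose that at most one $\delta_{0,n}$ is zero. Then, from $t=1$ on, each $\delta_{t,n}$ increases strictly unless it equals $1$, and $P_{t,n}\to I$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

A uniform model has $\theta=1/M$, so the recursion of \citet{chang} is an equality case of (a). Inequality \eqref{eq:main} also supplies a valid comparison principle. Since $F_2$ is nondecreasing in both arguments, an admissible model learns at least as fast as the \emph{two-state} uniform model with the same smallest eigenvalues. By \eqref{eq:biased}, this covers models that are worse than a random guess at all states but one.

The toy example suggests that the condition in (b) is not necessary. To state the exact condition, define subspaces of $\mathbb R^M$ by
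\begin{equation}\label{eq:spaces}
E_{0,n}=\ran(P_{0,n}),\qquad E_{t+1,n}=E_{t,n}\cdot\bigcap_{l\ne n}E_{t,l}.
\end{equation}
They all contain $\one$, so they increase with $t$ and stabilize within $N(M-1)$ rounds. Let $d$ be the final dimension of $\bigcap_nE_{t,n}$.

\begin{theorem}[\textbf{Exact Limit of the Return}]\label{thm:limit}
If $\bP_0$ is admissible, then $J(\bP_t)\to d/M$. RL-STaR converges to the ground truth if and only if $d=M$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

\begin{corollary}[\textbf{Explicit Criteria}]\label{cor:explicit}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item For a model of type (I), $d$ is the number of distinct rows of the pre-trained matrix. Thus RL-STaR converges to the ground truth if and only if no two rows are equal.
\item For a model satisfying \eqref{eq:group}, let $\Sigma_n=\{\chi:\hat p_n(\chi)>0\}$. Then $d=|H|$, where $H$ is the smallest subgroup of $\hat G$ such that every coset other than $H$ is disjoint from $\Sigma_n$ for at least two indices $n$.
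\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:explicit}.\end{proof}

For a uniform model, each $\Sigma_n$ is either $\hat G$ or the trivial subgroup. Part (b) then reduces to the rule of \citet{chang} that at most one step may be uninformative.

We next bound the time $T(\varepsilon)=\min\{t:\Delta_t\ge1-\varepsilon\}$. By Theorem~\ref{thm:main}(a), from this time on every question produces its entire ground-truth trajectory with probability at least $1-\varepsilon$.

\begin{theorem}[\textbf{Sharp Convergence Speed}]\label{thm:speed}
Let $N\ge3$ and $0<\varepsilon\le1/3$, and let $\bP_0$ be admissible with $0<\Delta_0\le1/2$. Put
\[
g=\Delta_0^{1/N},\qquad \tau_\kappa=\frac{g^{-(N-2)}}{N(1-g)\,(1+(\kappa-1)g)}.
\]
Then, with $\kappa=2$,
\begin{equation}\label{eq:time}
T(\varepsilon)\le26\,\tau_\kappa+4\ln(1/\Delta_0)+\log_2\log_2(1/\varepsilon)+2.
\end{equation}
For a uniform model, \eqref{eq:time} holds with $\kappa=M$. If in addition all $\delta_{0,n}$ are equal, then $T(\varepsilon)\ge\tau_M/4$. For every $M$, the worst value of $T(1/3)$ over admissible models with a given $\Delta_0$ is $\Theta(\tau_2)$, with absolute constants.
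\end{theorem}
\begin{proof}See Appendix~\ref{app:speed}.\end{proof}

For comparison, fix $M,N,\varepsilon$ and take a uniform model with $\delta_{0,n}=\delta\to0$. The bound in Theorem~4.10 of \citet{chang} has order $\delta^{-N}$, while the true order is $\delta^{-(N-2)}$.

\subsection{Arbitrary Transitions}
We now drop admissibility. Write $o_n(i,j)=P_n(i,j)/P_n(i,i)$ for the odds of a wrong transition $j\ne i$. For $a\in(0,1)$ and an integer $k\ge1$, put $\rho=(1-a)/a$. Let $\mathcal C(a,k)$ be the set of all models with
\[
P_n(i,i)\ge a\quad\text{and}\quad o_n(i,j)\le\rho/k\qquad\text{for all $n$ and all $j\ne i$}.
\]
The first condition says that the odds in each row sum to at most $\rho$. The second says that no single mistake uses more than a fraction $1/k$ of this budget, and it is vacuous for $k=1$. Define
\[
R=\frac\rho k\sum_{l=1}^{N-1}\left(\frac{1+\rho}{1+\rho/k}\right)^{l}.
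\]

\begin{theorem}[\textbf{Exact Threshold for Stepwise Improvement}]\label{thm:arbitrary}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item If $R<1$ and $\bP_0\in\mathcal C(a,k)$, then $o_{t+1,n}(i,j)\le R^{2^t}o_{t,n}(i,j)$ for all $t,n$ and $j\ne i$. Hence every accuracy $P_{t,n}(i,i)$ increases strictly unless it equals $1$, and $1-P_{t,n}(i,i)\le\rho R^{2^t-1}$.
\item If $R\ge1$ and $M\ge k+2$, then some $\bP_0\in\mathcal C(a,k)$ has $P_{1,1}(1,1)\le P_{0,1}(1,1)<1$. The first inequality is strict if $R>1$.
\item Suppose that $s=N(1-a)$ is an integer, $k\le\binom Ns\rho^s/(s+1)$, and $M\ge(s+1)k$. Then $\mathcal C(a,k)$ contains a fixed point of RL-STaR whose return is less than $1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:arbitrary}.\end{proof}

\begin{corollary}[\textbf{Accuracy Needed for Convergence}]\label{cor:accuracy}\mbox{}
\begin{enumerate}[label=(\alph*)]
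\item If $P_{0,n}(i,i)>1-1/N$ for all $n,i$, then every accuracy below $1$ improves at every iteration, and RL-STaR converges to the ground truth. For $M\ge3$, this statement is false for any smaller threshold. For $N,M\ge4$, convergence can fail with all accuracies at least $1-3/N$.
\item If $ka^N\ge1$, then RL-STaR converges to the ground truth from every model in $\mathcal C(a,k)$. If $s=N(1-a)$ is an integer and $M\ge(s+1)k$, this fails whenever
\[
ka^N\le\frac{1}{14\,\ln^{3/2}(a^{-N})}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:accuracy}.\end{proof}

In words, the guaranteed probability $a^N$ of a fully correct chain should be at least $1/k$. Up to a logarithmic factor, this requirement cannot be weakened.

\subsection{Comparison with the Worst-Case Uniform Model}
\citet[Sec.~6.2]{chang} consider models in which every wrong transition has probability at most $(1-\underline\delta)/M$, for some $\underline\delta\in(0,1)$. They argue that such a model converges at least as fast as the uniform model with parameter $\underline\delta$.

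These models lie in $\mathcal C(\alpha,M-1)$ with $\alpha=(1+(M-1)\underline\delta)/M$. So Corollary~\ref{cor:accuracy}(b) proves that they converge when $(M-1)\alpha^N\ge1$. Some additional condition is needed. For $M=4$ and $N\ge13$, the fixed point behind Corollary~\ref{cor:accuracy}(a) has all wrong probabilities at most $3/N<1/M$, and its return never improves. The next theorem shows that failure to learn the ground truth also occurs on an open set, already for three steps.

\begin{theorem}[\textbf{Better than Random Is Not Sufficient}]\label{thm:counter}
Let $M=3$ and $N\ge3$. There is a nonempty open set of pre-trained models in which every wrong transition has probability in $(0,1/3)$, and yet
\[
P_{t,1}(1,1)+P_{t,1}(2,2)\le1\qquad\text{for all sufficiently large }t.
\]
This set contains models whose $N$ matrices are all symmetric and positive definite.
\end{theorem}
\begin{proof}See Appendix~\ref{app:counter}.\end{proof}

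The last assertion shows that Theorem~\ref{thm:main} needs some relation between different steps, as in Definition~\ref{def:adm}. The fixed points constructed for Theorem~\ref{thm:arbitrary}(c) use the same matrix at every step, so equality of the steps is not sufficient by itself either.

\section{Limitations and Possible Extensions}
\paragraph{The Model.}
We retain the Markov property, exact fitting of the population distribution, uniformly distributed questions, and a fixed number of states. Our results do not address sampling noise or the training of a neural network.

\paragraph{The Threshold for Convergence.}
For arbitrary transitions, $R=1$ is the exact threshold for stepwise improvement. A model may, however, get worse temporarily and still converge. For convergence alone, we locate the critical per-step error only between $1/N$ and $3/N$, and the critical value of $ka^N$ only up to a logarithmic factor.

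\section{Conclusion}
The convergence of RL-STaR does not depend on uniform errors. For admissible models, any positive spectral advantage is amplified, and the limiting return and the worst-case speed can be computed. For unstructured errors, mistakes can cancel and be reinforced. A guarantee then needs a quantitative level of accuracy, which falls as the errors become more dispersed.

\appendix
\section{Appendix}
\subsection{Additional Notation}
We omit the index $t$ when discussing one iteration. Call a model \emph{compatible} if its matrices commute, are reversible with respect to a common $\pi$, and have nonnegative eigenvalues. Admissible models are compatible. For type (II), take $\pi=\one$ and note that two symmetric matrices with a symmetric product commute.

For a compatible model, let $\Pi$ be the diagonal matrix with entries $\pi_i$, and put
\[
X_n=\Pi^{1/2}P_n\Pi^{-1/2},\qquad Y_n=\Pi^{1/2}Q_n\Pi^{-1/2}=\prod_{l\ne n}X_l,\qquad Z=\diag(X_1\cdots X_N).
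\]
The $X_n$ are commuting symmetric matrices with $\delta_nI\preceq X_n\preceq I$. In particular,
\begin{equation}\label{eq:diag}
P_n(i,i)=X_n(i,i)\ge\delta_n.
\end{equation}
The factors of $\pi$ cancel in $P_n(i,j)Q_n(j,i)=X_n(i,j)Y_n(i,j)$. So \eqref{eq:update} becomes
\begin{equation}\label{eq:schur}
P_n^+=Z^{-1}(X_n\circ Y_n).
\end{equation}

\subsection{Proof of Theorems}
\subsubsection{A Proposition for Proving the Main Theorem}
\begin{proposition}\label{prop:key}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item For a compatible model, each $P_n^+$ is reversible, and its smallest eigenvalue satisfies the bounds of Theorem~\ref{thm:main}(a).
\item If all models along an RL-STaR orbit are compatible and the first has $\Delta>0$, then the orbit converges to the ground truth.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:schur}, $ZP_n^+$ is symmetric, which gives reversibility. If $\delta=1$ or $\eta=1$, then $P_n=I$ or $Q_n=I$, and so $P_n^+=I$. Otherwise write
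\[
X_n=\delta I+(1-\delta)A,\qquad Y_n=\eta I+(1-\eta)B.
\]
The symmetric matrices $A,B$ commute and satisfy $0\preceq A,B\preceq I$. Put
\[
D=\diag(AB),\qquad L=D-A\circ B.
\]
The largest entry of $D$ is $\theta$. It is positive because $AB\succeq0$ has the eigenvalue $1$.

The matrices $Z-X_n\circ Y_n$ and $(1-\delta)(1-\eta)L$ have the same off-diagonal entries, and both have zero row sums. Hence
\begin{equation}\label{eq:laplace}
Z-X_n\circ Y_n=(1-\delta)(1-\eta)L.
\end{equation}

We bound $L$ in two ways. First, the Schur product theorem gives $L\preceq D\preceq\theta I$. Second, let $f\in\mathbb R^M$, and let $\Lambda$ be the diagonal matrix with entries $f_i$. With the Frobenius inner product,
\[
f^\top Lf=\frac12\sum_{i,j}A(i,j)B(i,j)(f_i-f_j)^2=\frac12\langle\Lambda A-A\Lambda,\ \Lambda B-B\Lambda\rangle.
\]
Replacing $A$ by $A-I/2$ does not change $\Lambda A-A\Lambda$, and $A-I/2$ has operator norm at most $1/2$. Thus $\|\Lambda A-A\Lambda\|_F\le\|\Lambda\|_F=\|f\|_2$, and likewise for $B$. By Cauchy--Schwarz, $L\preceq I/2$. Together the two bounds give $\kappa L\preceq I$.

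Since $A$ and $B$ commute, $A\succeq AB$ and $B\succeq AB$. Expanding $X_nY_n$ and taking diagonals therefore gives
\begin{align*}
Z&=\delta\eta I+\delta(1-\eta)\diag(B)+\eta(1-\delta)\diag(A)+(1-\delta)(1-\eta)D\\
&\succeq\delta\eta I+(1-\delta\eta)D\ \succeq\ \big(1+(\kappa-1)\delta\eta\big)L.
\end{align*}
Combining this with \eqref{eq:laplace}, we get $Z-X_n\circ Y_n\preceq(1-F_\kappa(\delta,\eta))Z$. Equivalently,
\[
Z^{-1/2}(X_n\circ Y_n)Z^{-1/2}\succeq F_\kappa(\delta,\eta)I.
\]
The matrix on the left is similar to $P_n^+$, and $F_\kappa\ge F_2$.

(b) By (a), $1-\delta_{t+1,n}\le(1-\delta_{t,n})(1-\Delta_t)$. So $\Delta_t$ is nondecreasing, and each $1-\delta_{t,n}$ tends to zero at least geometrically. By \eqref{eq:diag}, $P_{t,n}\to I$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
By \eqref{eq:schur} and the Schur product theorem, each $P_n^+$ is reversible with nonnegative eigenvalues. If all $P_n$ are equal, then so are all $P_n^+$. Thus type (I) is preserved.

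For type (II), the diagonal matrix $Z=I\circ(P_1\cdots P_N)$ belongs to the algebra. It therefore commutes with $U$, and so is a multiple of $I$. Hence $P_n^+$ is a positive multiple of $P_n\circ Q_n$, which is positive semidefinite and belongs to the algebra.

Part (a) now follows from \eqref{eq:diag} and Proposition~\ref{prop:key}(a). Under the hypothesis of (b), at $t=0$ we have $\delta+\eta>0$ for every $n$. By \eqref{eq:main}, $\Delta_1>0$. Strict increase follows from
\[
F_2(\delta,\eta)-\delta=\frac{\eta(1-\delta^2)}{1+\delta\eta},
\]
and convergence follows from Proposition~\ref{prop:key}(b).\qed

\subsubsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
\paragraph{Step 1: The ranges follow \eqref{eq:spaces}.}
If $X=\sum_px_px_p^\top$ and $Y=\sum_qy_qy_q^\top$, then $X\circ Y=\sum_{p,q}(x_p\circ y_q)(x_p\circ y_q)^\top$. This gives the standard identity $\ran(X\circ Y)=\ran(X)\cdot\ran(Y)$ for $X,Y\succeq0$.

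Let $V_{t,n}=\ran(P_{t,n})$. The matrices of a compatible model are simultaneously diagonalizable, so $\ran(Q_{t,n})=\bigcap_{l\ne n}V_{t,l}$. By \eqref{eq:schur},
\[
V_{t+1,n}=Z_t^{-1}\Pi_t\Big(V_{t,n}\cdot\bigcap_{l\ne n}V_{t,l}\Big).
\]
By induction, $V_{t,n}=\Gamma_tE_{t,n}$, where $\Gamma_0=I$ and $\Gamma_{t+1}=Z_t^{-1}\Pi_t\Gamma_t^2$. These are positive diagonal matrices that do not depend on $n$.

\paragraph{Step 2: The final intersection comes from a partition.}
Suppose that \eqref{eq:spaces} has stabilized at time $t_*$, with values $E_n^*$. Let $E=\bigcap_nE_n^*$. Since $\one\in E_n^*$, stability gives $\bigcap_{l\ne n}E_l^*\subseteq E_n^*$. Hence $\bigcap_{l\ne n}E_l^*=E$ for every $n$. Moreover, $E\cdot E\subseteq E_n^*\cdot E=E_n^*$ for every $n$, so $E\cdot E\subseteq E$.

Thus $E$ is an algebra of functions on $[M]$ that contains the constants. It therefore consists of all functions that are constant on the blocks of a partition, and this partition has $d$ blocks.

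For $t\ge t_*$ we have $\one\in\bigcap_nV_{t,n}=\Gamma_tE$. So the diagonal of $\Gamma_t$ is constant on blocks, and $\Gamma_tE=E$. Consequently,
\begin{equation}\label{eq:rangeE}
\ran(Q_{t,n})=\ran(P_{t,1}\cdots P_{t,N})=E\qquad(t\ge t_*,\ n\in[N]).
\end{equation}

\paragraph{Step 3: The blocks evolve by RL-STaR.}
Fix $t\ge t_*$, and write $[i]$ for the block of $i$. Each $P_n$ commutes with $P_1\cdots P_N$, so it maps $E$ into $E$. Its restriction to $E$ is represented by the $d\times d$ stochastic matrix
\[
\bar P_n([i],C)=\sum_{j\in C}P_n(i,j).
\]
These matrices commute, and they are reversible with respect to $\bar\pi_C=\sum_{j\in C}\pi_j$. Their eigenvalues are strictly positive, because $E\subseteq\ran(P_n)$ and $P_n$ is diagonalizable with nonnegative eigenvalues.

The quantity $Q_n(j,i)/\pi_i$ is symmetric in $i,j$. By \eqref{eq:rangeE} it is constant on blocks as a function of $j$, and hence also as a function of $i$. It follows that $Q_n(j,i)=\bar Q_n([j],[i])\,\pi_i/\bar\pi_{[i]}$. Substitution into \eqref{eq:update} gives
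\[
P_n^+(i,j)=\frac{P_n(i,j)\,\bar Q_n([j],[i])}{(\bar P_n\bar Q_n)([i],[i])}.
\]
Summing over $j$ in a block shows that the matrices $\bar P_{t,n}$, for $t\ge t_*$, themselves follow \eqref{eq:update}. Proposition~\ref{prop:key}(b) gives $\bar P_{t,n}\to I_d$; this is trivial if $d=1$. Finally, \eqref{eq:rangeE} yields
\[
J(\bP_t)=\tfrac1M\tr(\bar P_{t,1}\cdots\bar P_{t,N})\to d/M.
\]
If $d=M$, the blocks are singletons and $P_{t,n}\to I$. If $d<M$, the return does not tend to $1$, so the model does not converge to the ground truth.\qed

\subsubsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}
(a) The spaces in \eqref{eq:spaces} do not depend on $n$, and $E_{t+1,n}=E_{t,n}\cdot E_{t,n}$. So $E$ is the algebra generated by the columns of the pre-trained matrix. Two states lie in the same block exactly when every column agrees on them, that is, when their rows are equal.

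(b) After complexification, $E_{t,n}$ is spanned by a set of characters $\Sigma_{t,n}$, where
\[
\Sigma_{0,n}=\Sigma_n,\qquad\Sigma_{t+1,n}=\Sigma_{t,n}\Big(\bigcap_{l\ne n}\Sigma_{t,l}\Big)
\]
and products are taken in $\hat G$. Let $\Sigma_n^*$ be the final sets and let $H^*$ be their intersection, so that $d=|H^*|$.

By Step 2 above, $H^*$ is a subgroup, each $\Sigma_n^*$ is a union of its cosets, and any $N-1$ of these sets intersect in $H^*$. Hence every other coset is disjoint from at least two of the sets $\Sigma_n^*\supseteq\Sigma_n$. So $H^*$ has the stated property.

Conversely, let $H$ have that property. Every $\Sigma_l$ contains the trivial character, so $\bigcap_{l\ne n}\Sigma_lH=H$ for all $n$. Thus $(\Sigma_nH)_n$ is a fixed point of the recursion. The recursion is monotone under inclusion, so $\Sigma_n^*\subseteq\Sigma_nH$ for all $n$. Therefore $H^*\subseteq H$.\qed

\subsubsection{Proof of Theorem~\ref{thm:speed}}\label{app:speed}
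We use $\delta_n^+\ge F_\kappa(\delta_n,\Delta/\delta_n)$. It holds with $\kappa=2$ for admissible models, and with $\kappa=M$ and equality for uniform models. Put
\[
y=1/\Delta,\qquad h(u)=(u-1)(u+\kappa-1),\qquad\psi(y)=Nh(y^{1/N}).
\]
Then $\tau_\kappa=y_0/\psi(y_0)$, and the inequality can be rewritten as
\begin{equation}\label{eq:ratio}
\frac{\delta_n^+}{\delta_n}\ge1+\frac{h(1/\delta_n)}{y+\kappa-1}.
\end{equation}
The function $h(e^x)=e^{2x}+(\kappa-2)e^x-(\kappa-1)$ is convex, and it is nonnegative for $x\ge0$. Multiplying \eqref{eq:ratio} over $n$ and applying Jensen's inequality gives
\begin{equation}\label{eq:y}
\frac y{y^+}\ge1+\frac{\sum_nh(1/\delta_n)}{y+\kappa-1}\ge1+\frac{\psi(y)}{y+\kappa-1}.
\end{equation}

\paragraph{Reaching $y\le3/2$.}
For $y>1$, \eqref{eq:y} says that $y-y^+\ge1/\Phi(y)$, where
\[
\Phi(y)=\frac1{\psi(y)}+\frac{\kappa-1}{y\,\psi(y)}+\frac1y.
\]
Since $\Phi$ is decreasing, $\int_{y^+}^y\Phi\ge1$. So $y_t\le3/2$ after at most $1+\int_{3/2}^{y_0}\Phi$ iterations. We have $\psi(y)\ge\kappa\ln y$ and $1/\ln(3/2)<2.5$. Hence the last two terms of $\Phi$ contribute at most $3.5\ln y_0$ to the integral.

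For the first term, write $y=y_0e^{-x}\in[3/2,y_0]$, $u=y^{1/N}$ and $u_0=y_0^{1/N}$. Concavity of $z\mapsto1-e^{-z}$ gives $(1-1/u_0)/(1-1/u)\le\ln y_0/\ln y$. Therefore
\[
\frac{\psi(y_0)}{\psi(y)}\le\frac{u_0-1}{u-1}\cdot\frac{u_0}u\le\Big(\frac{u_0}u\Big)^2\frac{\ln y_0}{\ln y}\le e^{2x/3}(1+2.5x),
\]
where we used $N\ge3$. It follows that
\[
\int_{3/2}^{y_0}\frac{dy}{\psi(y)}\le\tau_\kappa\int_0^\infty e^{-x/3}(1+2.5x)\,dx=25.5\,\tau_\kappa.
\]

\paragraph{The final phase.}
Use \eqref{eq:y} with $\kappa=2$, and put $z=y-1$. Since $\psi(y)\ge2\ln y\ge2z-z^2$,
\[
y^+-1\le\frac{y^2-1-\psi(y)}{y+1+\psi(y)}\le z^2.
\]
Starting from $z\le1/2$, a further $\lceil\log_2\log_2(1/\varepsilon)\rceil$ iterations give $1-\Delta\le z\le\varepsilon$. This proves \eqref{eq:time}.

\paragraph{The lower bound.}
For a uniform model with equal parameters, the parameters stay equal and \eqref{eq:ratio} is an equality with $\kappa=M$. Bernoulli's inequality gives
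\[
\frac{y^+}y=\Big(1+\frac{\psi(y)}{N(y+M-1)}\Big)^{-N}\ge1-\frac{\psi(y)}y.
\]
So each iteration lowers $y$ by at most $\psi(y_0)$. Reaching $\Delta\ge2/3$ requires a total decrease of at least $y_0-3/2\ge y_0/4$. Hence $T(\varepsilon)\ge\tau_M/4$.

\paragraph{The worst case.}
For $\kappa=2$, the quantity $\psi(y)=N(y^{2/N}-1)$ decreases in $N$, so it is at most $3y^{2/3}$. Thus $\tau_2\ge y_0^{1/3}/3\ge(\ln y_0)/9$. Since $y_0\ge2$, \eqref{eq:time} gives $T(1/3)=O(\tau_2)$. Conversely, take the direct sum of the two-state uniform model with parameter $g$ and the identity on $M-2$ states. It has type (I), and \eqref{eq:update} acts on the two summands separately. So $T(1/3)\ge\tau_2/4$.\qed

\subsubsection{Proof of Theorem~\ref{thm:arbitrary}}\label{app:arbitrary}
Put $\beta=\rho/k$ and $c=(1+\rho)/(1+\beta)$. Let $R_l=\beta(c+\dots+c^l)$, so that $R_0=0$ and $R_{N-1}=R$. By \eqref{eq:update},
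\begin{equation}\label{eq:odds}
o_n^+(i,j)=o_n(i,j)\,\frac{Q_n(j,i)}{Q_n(i,i)}.
\end{equation}

(a) Fix $n$ and $i$. Let $v_l$ be the $i$-th column of the product of the last $l$ factors of $Q_n$, with $v_0$ the $i$-th basis vector. We claim that $v_l(j)\le R_lv_l(i)$ for all $j\ne i$. This holds for $l=0$.

For the inductive step, write $v_l=Pv_{l-1}$, where $P$ is one of the matrices of the model. We have $P(i,i)\ge1/(1+\rho)$. Also $P(j,i)\le\beta P(j,j)\le\beta(1-P(j,i))$, so $P(j,i)\le\beta/(1+\beta)$. Since $R_{l-1}\le1$,
\[
v_l(j)\le\big[P(j,i)+(1-P(j,i))R_{l-1}\big]v_{l-1}(i)\le\frac{\beta+R_{l-1}}{1+\beta}\,v_{l-1}(i),
\qquad v_l(i)\ge\frac{v_{l-1}(i)}{1+\rho}.
\]
Thus $v_l(j)/v_l(i)\le c(\beta+R_{l-1})=R_l$, as claimed. By \eqref{eq:odds}, one iteration multiplies each of the odds by at most $R$.

Now regard $R$ as a function $R(\rho)$ with $k$ fixed. Since $c$ is nondecreasing in $\rho$, we have $R(\lambda\rho)\le\lambda R(\rho)$ for $0<\lambda\le1$. Suppose that $\bP_t$ satisfies the conditions of the class with $\rho$ replaced by $\rho_t=R^{2^t-1}\rho$, as is true for $t=0$. Then the next iteration multiplies each of the odds by at most $R(\rho_t)\le R^{2^t}$. So $\bP_{t+1}$ satisfies the conditions with $\rho_{t+1}$. This completes the induction, and $1-P_{t,n}(i,i)\le\rho_t$.

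(b) We specify the nonzero odds. At step $1$, set $o_1(1,2)=\beta$. At each step $n\ge2$, set $o_n(2,1)=\beta$, and set $o_n(1,j)=\beta$ for $3\le j\le k+2$. This model lies in $\mathcal C(a,k)$.

During steps $2,\dots,N$, a trajectory that leaves state $1$ never returns to it. Summing over the time of the move from $2$ to $1$, we get
\[
Q_1(1,1)=(1+\rho)^{-(N-1)},\qquad
Q_1(2,1)=\sum_{l=1}^{N-1}\frac\beta{(1+\beta)^l}\,(1+\rho)^{-(N-1-l)}=R\,Q_1(1,1).
\]
By \eqref{eq:odds}, the accuracy of state $1$ at step $1$ changes from $1/(1+\beta)$ to $1/(1+R\beta)$.

(c) Put $m=s+1\ge2$. We may assume that $M=mk$, because further states can be added as an identity summand. Identify the states with $\mathbb Z_m\times\mathbb Z_k$. For $x\in(0,\rho]$, use the following transition at every step. With probability $1/(1+x)$, keep the current state. Otherwise add $(1,\xi)$, where $\xi$ is uniform on $\mathbb Z_k$. This model lies in $\mathcal C(a,k)$. Its return is less than $1$, because a trajectory with exactly one mistake is rejected.

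Let $b_r=\binom{N-1}rx^r$, with $b_r=0$ for $r\ge N$. In $N-1$ steps, exactly $r$ mistakes occur with probability $b_r/(1+x)^{N-1}$. Given $r\ge1$, the second coordinate of the total increment is uniform. So for every state $i$ and every $j=i+(1,\xi)$,
\[
k(1+x)^{N-1}Q_n(i,i)=k+\sum_{l\ge1}b_{lm},\qquad
k(1+x)^{N-1}Q_n(j,i)=\sum_{l\ge1}b_{lm-1}.
\]
By \eqref{eq:odds}, the model is a fixed point if
\[
W(x):=\sum_{l\ge1}(b_{lm-1}-b_{lm})=k.
\]
We have $W(0)=0$. At $x=\rho=s/(N-s)$, the ratio $b_r/b_{r-1}=\rho(N-r)/r$ is at most $1$ for $s\le r\le N$. So all terms of $W(\rho)$ are nonnegative, and
\[
W(\rho)\ge b_s-b_{s+1}=\frac{N\,b_s}{(N-s)(s+1)}=\frac1{s+1}\binom Ns\rho^s\ge k.
\]
The intermediate value theorem gives $x\in(0,\rho]$ with $W(x)=k$.\qed

\subsubsection{Proof of Corollary~\ref{cor:accuracy}}\label{app:accuracy}
(a) For $k=1$ we have $R=(N-1)\rho$, so $R<1$ exactly when $a>1-1/N$. Parts (a) and (b) of Theorem~\ref{thm:arbitrary} give the first two assertions. For the third, apply part (c) with $s=3$ and $k=1$, using
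\[
\binom N3\Big(\frac3{N-3}\Big)^3\ge\frac{27}6>4.
\]

(b) The first assertion follows from
\[
R\le\frac\rho k\sum_{l=1}^{N-1}(1+\rho)^l<\frac{(1+\rho)^N}k=\frac1{ka^N}.
\]
For the second, let $\zeta$ be binomial with parameters $N$ and $s/N$. Then $\binom Ns\rho^s=a^{-N}\Pr(\zeta=s)$. Chebyshev's inequality gives $\Pr(|\zeta-s|<2\sqrt s)\ge3/4$. This interval contains at most $5\sqrt s$ integers, and $s$ is a mode of $\zeta$. Hence $\Pr(\zeta=s)\ge1/(7\sqrt s)$. Since $s+1\le2s$ and $s\le\ln(a^{-N})$,
\[
\frac1{s+1}\binom Ns\rho^s\ge\frac{a^{-N}}{14\,s^{3/2}}\ge\frac{a^{-N}}{14\ln^{3/2}(a^{-N})}\ge k.
\]
Now apply Theorem~\ref{thm:arbitrary}(c).\qed

\subsubsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
We find an invariant set of models that stays away from the ground truth, and then show that training enters its interior. Let
\[
u=(1,0,-1)^\top/\sqrt2,\qquad w=(0,1,-1)^\top/\sqrt2.
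\]
These are unit vectors orthogonal to $\one$, and $u^\top w=1/2$.

\paragraph{Step 1: An invariant set.}
Order the values of $S_0$ and $S_N$ according to $w$, so that $3\prec1\prec2$. Order the values of $S_1,\dots,S_{N-1}$ according to $u$, so that $3\prec2\prec1$. A nonnegative matrix with ordered rows and columns is $\mathrm{TP}_2$ if
\begin{equation}\label{eq:tp}
P(i,j)P(i',j')-P(i,j')P(i',j)\ge0\qquad\text{whenever }i\prec i',\ j\prec j'.
\end{equation}
Transposition, entrywise products and positive row scalings preserve this property. By the Cauchy--Binet formula, so do matrix products in which the inner orders agree.

Suppose that every $P_n$ is $\mathrm{TP}_2$. Since $S_0$ and $S_N$ carry the same order, each $Q_n$ is $\mathrm{TP}_2$. Then $P_n^+$, which is a row scaling of $P_n\circ Q_n^\top$, is $\mathrm{TP}_2$ as well. So the set of such models is invariant.

In $P_1$, the states $1$ and $2$ are ordered oppositely as rows and as columns. On the invariant set, \eqref{eq:tp} therefore gives
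\[
P_1(1,1)P_1(2,2)\le P_1(1,2)P_1(2,1)\le(1-P_1(1,1))(1-P_1(2,2)).
\]
This implies $P_1(1,1)+P_1(2,2)\le1$.

\paragraph{Step 2: Entering the set.}
Let $K=U+\frac13uu^\top$ and $\gamma=3^{-(N-2)}$, so that $K^{N-2}=U+\gamma uu^\top$. For small $c>0$, start from
\begin{equation}\label{eq:start}
P_{0,1}=U,\qquad P_{0,2}=\dots=P_{0,N-1}=K,\qquad P_{0,N}=U+c\,ww^\top.
\end{equation}
Define $x_0=z_0=0$, $x_{t+1}=x_t+\gamma(\frac12+z_t)$ and $z_{t+1}=z_t+\gamma x_t$. We claim that for each fixed $t$, up to errors $O(c^2)$,
\[
P_{t,1}=U+c\,x_t\,wu^\top,\qquad P_{t,n}=K\quad(1<n<N),\qquad P_{t,N}=U+c\,(w+z_tu)w^\top.
\]
Assume this at time $t$. Then $P_{t,N}P_{t,1}=U+O(c^2)$. Up to errors $O(c^2)$, it follows that
\[
Q_{t,1}=U+c\gamma(\tfrac12+z_t)\,uw^\top,\qquad Q_{t,n}=U\quad(1<n<N),\qquad Q_{t,N}=U+c\gamma x_t\,wu^\top.
\]
All denominators in \eqref{eq:update} are $1/3+O(c^2)$. Thus $P_{t+1,n}=3\,P_{t,n}\circ Q_{t,n}^\top+O(c^2)$, which is the claim at time $t+1$.

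Since $x_t\ge\gamma t/2$, we can fix $t_0$ with $x_{t_0}>0$ and $z_{t_0}>1$. The vector $w+z_{t_0}u=(z_{t_0},1,-1-z_{t_0})^\top/\sqrt2$ then orders the states as $u$ does. For a matrix $U+c\,pq^\top+O(c^2)$, the minor in \eqref{eq:tp} equals
\[
\tfrac c3(p_{i'}-p_i)(q_{j'}-q_j)+O(c^2).
\]
For $K$, it equals $\frac19(u_{i'}-u_i)(u_{j'}-u_j)>0$. So we can fix $c>0$ small enough that the entries in \eqref{eq:start} are positive and all minors \eqref{eq:tp} of all $P_{t_0,n}$ are strictly positive.

\paragraph{Step 3: An open set of initial models.}
The model $\bP_{t_0}$ depends continuously on $\bP_0$. So every model in some open neighborhood $\mathcal O$ of \eqref{eq:start} lies in the invariant set at time $t_0$, and satisfies the claimed inequality for all $t\ge t_0$.

The matrices in \eqref{eq:start} are symmetric and positive semidefinite, with off-diagonal entries in $(0,1/3]$. For small $\sigma>0$, the matrices $(1-\sigma)P_{0,n}+\sigma I$ form a model in $\mathcal O$. They are symmetric and positive definite, with off-diagonal entries in $(0,1/3)$. A small neighborhood of this model is the required open set.\qed

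\end{document}
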